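\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\biboptions{numbers,sort&compress}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\D}{{\mathscr D}}
\newcommand{\T}{{\rm T}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}
\begin{frontmatter}

\title{Fractional order update laws in adaptive control: admissible orders and perpetual bursting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines which fractional order gradient update laws guarantee asymptotic tracking without an excitation assumption. The plants are fully actuated Caputo systems with orders in $(0,1]$ and linearly entering unknown parameters, under certainty equivalence control. The law is any finite positive combination of integrals of the gradient, with orders in $(0,1]$. From zero initial tracking error, boundedness and tracking hold for all regressors and all bounded references with bounded derivative if and only if three conditions are met: the equations that share an estimate have a common order $\alpha$, one order of the law is at most $\alpha$, and one order equals $1$. For arbitrary initial errors, exactly one more condition is needed, namely $\alpha>1/2$. It is then shown that a law of a single order $\beta$ can fail at a constant set point, with no noise or disturbance. If $\beta<\alpha=1$ or $1/2\le\alpha=\beta<1$, then for any gains there is a scalar polynomial plant whose closed loop stays bounded while its error bursts to a fixed height infinitely often. In the first case this happens on an open set of initial values. In the second case one arbitrarily small reference pulse starts it from zero error.
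\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}
An adaptive controller is expected to keep all signals bounded and to remove the tracking error, even when the reference is too poor to identify the plant. The classical gradient law does both, by a Lyapunov function and Barbalat's lemma \cite{KKK}. Since the work of Vinagre et al.\ \cite{Vinagre}, the integrator in this law has often been replaced by a fractional one. The new order is a tuning parameter which can reduce control effort \cite{ADenergy}, and the replacement is natural when the plant is itself a fractional order system (FOS).

What remains of the classical guarantee has been unclear. Aguila-Camacho and Duarte-Mermoud prove boundedness and convergence of the mean square error when the plant and the law have the same order \cite{ADbounded}, and mixed orders are examined in \cite{AGDmixed}. Gallegos et al.\ show that a bounded fractional integral does not force a uniformly continuous function to vanish \cite{Barbalat}, so the classical proof does not carry over. Convergence is recovered under conditions on the information signals \cite{GD}. Li et al.\ nevertheless deduce asymptotic tracking from a fractional Barbalat statement \cite{LWZ}. Sheng et al.\ \cite{Sheng}, whose paper is the starting point of this one, follow the frequency distributed approach of Wei et al.\ \cite{Wei}. They assert asymptotic tracking for incommensurate FOS with an update order unrelated to the plant orders. Three questions arise already for an ideal actuator and no disturbance.
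\begin{itemize}
\item Can the update order be chosen freely, and can equations of different orders share an estimate?
\item Does a fractional law at least regulate a time-invariant plant to a constant set point?
\item Which gradient laws, if any, restore the classical guarantee for FOS?
\end{itemize}

This paper answers them for fully actuated plants. First, Theorem \ref{th1} gives necessary and sufficient conditions on the orders of a multi-term law. A law of one order works only when that order and the plant orders all equal $1$. In particular, the classical law can let a fractional plant escape in finite time. Second, one estimate per equation, driven by integrals of orders $\alpha_i$ and $1$, restores the guarantee for all orders $\alpha_i\in(0,1]$ once the initial error is set to zero. Corollary \ref{co2} adds dead zones of known slope and bounded disturbances. Third, Theorem \ref{th2} shows that the loop can generate bursts by itself forever. It covers an integer order plant with any fractional law, and equal orders in $[1/2,1)$.

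Bursting is known to result from disturbances \cite{Anderson} and from a leakage term of constant strength \cite{HsuCosta}. The loop of Theorem \ref{th2} has neither. The idea of adding a faster passive term to an adaptation integrator goes back to proportional-integral adaptation \cite{Landau}. Theorem \ref{th1} shows that FOS require such a term, and says how fast it must be.

Section \ref{sec2} states the problem and two lemmas. Section \ref{sec3} proves the results. Section \ref{sec4} applies them to specific orders, and Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}
Consider the uncertain, possibly incommensurate plant
\begin{equation}\label{plant}
\D^{\alpha_i}x_i=u_i+\psi_i(x)+\varphi_i^\T(x)\theta,\qquad i=1,\dots,n,
\end{equation}
where $0<\alpha_i\le1$, $x\in\mathbb R^n$ is measured, and $\theta\in\mathbb R^q$ is constant and unknown. The goal is that $e=x-r$ tends to zero, under the following assumptions.

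\smallskip
\noindent\textbf{Assumption 1.} \textit{The functions $\psi_i,\varphi_i$ are known and locally Lipschitz.}

\noindent\textbf{Assumption 2.} \textit{The reference $r$ is $C^1$, and $r,\dot r$ are bounded.}
\smallskip

For $\beta>0$ put
\[
k_\beta(t)=\frac{t^{\beta-1}}{\Gamma(\beta)},\qquad I_s^\beta f(t)=\int_s^tk_\beta(t-\sigma)f(\sigma)\dd\sigma,\qquad I^\beta f=I_0^\beta f=k_\beta*f,
\]
and let $I^0$ be the identity. The Caputo equation $\D^\alpha z=f$ means $z=z(0)+I^\alpha f$. Write $\omega_\alpha=k_{1-\alpha}$ for $\alpha<1$, and $\omega_1=0$. The closed loops below are Volterra equations with locally Lipschitz nonlinearities. They have unique maximal solutions, which depend continuously on the data and are global unless they become unbounded in finite time \cite[Chs.~12, 13]{GLS}.

The next lemma collects known facts. Part (c) is a form of Alikhanov's inequality \cite{Alikhanov}.

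\begin{lemma}\label{le1}
Let $0<\alpha\le1$ and $\D^\alpha z=f$, with $f$ piecewise continuous and left continuous. Set $z(t)=z(0)$ for $t<0$.
\begin{itemize}
\item[(a)] If $\alpha<1$ and $t>0$, then, as an improper integral,
\begin{equation}\label{march}
\D^\alpha z(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_{-\infty}^t\frac{z(t)-z(s)}{(t-s)^{1+\alpha}}\dd s .
\end{equation}
\item[(b)] If $f\le f_1$ on $[0,s]$ and $f\ge f_2$ on $[s,t]$, with constants $f_1\ge0$ and $f_2$, then $z(t)-z(s)\ge(f_2-f_1)(t-s)^\alpha/\Gamma(1+\alpha)$.
\item[(c)] If $f$ is continuous, so is $\D^\alpha z^2$, and $\D^\alpha z^2\le2zf-\omega_\alpha\,(z-z(0))^2$.
\item[(d)] If $z(0)\ge0$ and $f\ge\varpi z$ for a continuous function $\varpi$, then $z\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is Marchaud's formula \cite[Sec.~6.1]{SKM}. Its right side, truncated at $t-\delta$, is the average of $f(t-\delta s)$ against a fixed probability density on $s>0$, where $f=0$ for negative times. Part (b) holds because $k_\alpha(s-\sigma)-k_\alpha(t-\sigma)$ is nonnegative and has integral at most $(t-s)^\alpha/\Gamma(1+\alpha)$ over $[0,s]$.

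Part (c) is clear for $\alpha=1$. For $\alpha<1$ and $f\in C_c^\infty(0,\infty)$, (\ref{march}) gives
\[
\D^\alpha z^2=2zf-\frac{\alpha}{\Gamma(1-\alpha)}\int_{-\infty}^t\frac{(z(t)-z(s))^2}{(t-s)^{1+\alpha}}\dd s .
\]
Approximate a general $f$ boundedly and almost everywhere on a finite interval. By (b) the corresponding functions $z$ are uniformly $\alpha$-H\"older. Dominated convergence gives the identity in integrated form, and the continuity of its right side. Keeping only $s<0$ proves (c).

For (d), let $E_\alpha$ be the Mittag-Leffler function, $\delta>0$, and $L>|\varpi|$ on a given finite interval. At a first zero of $z+\delta E_\alpha(Lt^\alpha)$ its Caputo derivative would be positive, which (a) excludes (as does calculus when $\alpha=1$). Let $\delta\to0$.
\end{proof}

For a comparison function defined on $(-\infty,t]$, the symbol $\D^\alpha$ will denote the right side of (\ref{march}), or the left derivative if $\alpha=1$. Thus $\D^\alpha z(t)\ge0$ whenever $z(t)$ is a maximum over the whole past. The next lemma is the integrated convexity inequality for Volterra kernels, see for instance \cite{Zacher}.

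\begin{lemma}\label{le2}
Let $k=\sum_j\gamma_jk_{\beta_j}$ be a finite sum with $\gamma_j>0$ and $0<\beta_j\le1$. If $g$ is continuous and $\vartheta=\vartheta(0)-k*g$, then
$k*(2g^\T\vartheta)\le|\vartheta(0)|^2-|\vartheta|^2$.
\end{lemma}

\begin{proof}
With $Q=k*g$, the claim reads $|Q|^2\le2k*(g^\T Q)$. This is an equality if $k$ is constant. Otherwise $k$ is completely monotone with $k(0+)=\infty$, so $\ell*k=1$ for a completely monotone, locally integrable $\ell$ \cite[Ch.~5, Thm.~5.4]{GLS}. For $g\in C_c^\infty(0,\infty)$ we have $g=\ell*\dot Q$, and integration by parts gives
\[
2Q^\T g-\ell*\tfrac{{\rm d}}{{\rm d}t}|Q|^2=\ell(t)|Q(t)|^2-\int_0^t\ell'(t-s)|Q(t)-Q(s)|^2\dd s\ge0 .
\]
Convolve with $k$, and approximate a general $g$ as before.
\end{proof}

\section{Main Results}\label{sec3}
The closed loop is first reduced to an error model. The admissible laws are then classified, and finally the bursting solutions are constructed.

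\subsection{Error model}
Partition $\{1,\dots,n\}$ into blocks. The equations in a block $S$ share an estimate $\hat\theta_S$ of $\theta$. Choose a matrix $A$ with $e^\T Ae\le-c|e|^2$, $c>0$, and apply
\begin{equation}\label{control}
u_i=\D^{\alpha_i}r_i+(Ae)_i-\psi_i(x)-\varphi_i^\T(x)\hat\theta_S,\qquad i\in S .
\end{equation}
With $\phi_i=\varphi_i(x)$, the update law is
\begin{equation}\label{law}
\hat\theta_S=\hat\theta_S(0)+k_S*g_S,\qquad g_S=\sum_{i\in S}e_i\phi_i,\qquad k_S=\sum_{j=1}^m\gamma_jk_{\beta_j}.
\end{equation}
The number $m$, the gains $\gamma_j>0$ and the orders $0<\beta_1<\dots<\beta_m\le1$ may depend on $S$. One block and one term give the usual law $\D^\beta\hat\theta=\gamma\sum_ie_i\phi_i$. The errors $e$ and $\tilde\theta_S=\theta-\hat\theta_S$ satisfy
\begin{equation}\label{error}
\D^{\alpha_i}e_i=(Ae)_i+\phi_i^\T\tilde\theta_S+w_i,\qquad \tilde\theta_S=\tilde\theta_S(0)-k_S*g_S,
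\end{equation}
with $w=0$. The term $w$ is kept for use in Corollary \ref{co2}.

Given the plant orders, call the law (\ref{law}) \emph{admissible} if the solution is global, the signals $x,u,\hat\theta_S$ are bounded and $e(t)\to0$. This is required for every $q$, $\theta$ and $A$ as above, all data satisfying Assumptions 1 and 2, and all initial values. Call the law \emph{admissible from rest} if the same holds whenever $e(0)=0$.

\subsection{Admissible update laws}
\begin{theorem}\label{th1}
The law (\ref{law}) is admissible from rest if and only if every block $S$ satisfies
\begin{itemize}
\item[\rm(C1)] the orders $\alpha_i$, $i\in S$, have a common value $\alpha_S$;
\item[\rm(C2)] $\beta_1\le\alpha_S$;
\item[\rm(C3)] $\beta_m=1$.
\end{itemize}
It is admissible if and only if every block also satisfies
\begin{itemize}
\item[\rm(C4)] $\alpha_S>1/2$.
\end{itemize}
If {\rm(C1)} or {\rm(C2)} fails, there are smooth regressors and a smooth reference for which a solution with $e(0)=0$ escapes in finite time.
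\end{theorem}

\begin{proof}
Steps 1--3 prove sufficiency. Assume (C1)--(C3), and either (C4) or $e(0)=0$. We use only (\ref{error}) and the following properties: $\phi_i$ and $w$ are continuous, $\phi_i$ is bounded if $e$ is, $w$ is bounded, and $e_iw_i\le C\exp(-t)$. Constants $C$ do not depend on the time in the maximal interval of existence.

\smallskip\noindent Step 1. \emph{Integral bounds.} For $i\in S$ write $\alpha=\alpha_S$, $\omega=\omega_\alpha$ and
\[
N_i=\D^\alpha e_i^2+e_i(0)^2\frac{c\omega}{c+\omega}.
\]
The last term is the minimum of $\omega(z-e_i(0))^2+cz^2$ over $z\in\mathbb R$. Hence Lemma \ref{le1}(c) gives
\begin{equation}\label{N1}
N_i\le2e_i\D^\alpha e_i+ce_i^2 .
\end{equation}
We also have
\begin{equation}\label{N2}
I^\beta N_i\ge I^{\beta-\alpha}e_i^2-C\qquad\text{for each }\beta\in[\alpha,1].
\end{equation}
This is clear if $\alpha=1$ or $e_i(0)=0$. Otherwise $I^\beta\omega=I^{\beta-\alpha}1$ yields
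\[
I^\beta N_i=I^{\beta-\alpha}e_i^2-e_i(0)^2I^\beta\varsigma,\qquad\varsigma=\frac{\omega^2}{c+\omega}\le\min\{\omega,\omega^2/c\}.
\]
On $[0,2]$ we have $I^\beta\varsigma\le Ct^{\beta-\alpha}$. For $t\ge2$ it is bounded too, because $\varsigma$ is bounded on $[1,\infty)$ and is integrable by (C4). This proves (\ref{N2}).

Summing (\ref{N1}) gives $\sum_iN_i\le-c|e|^2+2\sum_Sg_S^\T\tilde\theta_S+C\exp(-t)$. Lemma \ref{le1}(c) implies $2\int_0^tg_S^\T I^\beta g_S\ge I^{1-\beta}|I^\beta g_S|^2\ge0$. So, with $Q_S=\int_0^tg_S$, condition (C3) gives
\[
2\int_0^tg_S^\T\tilde\theta_S\le2\tilde\theta_S(0)^\T Q_S-\gamma_m|Q_S|^2 .
\]
Integrating the sum and using (\ref{N2}) with $\beta=1$, we obtain
\begin{equation}\label{L2}
\int_0^t|e|^2\le C,\qquad|Q_S(t)|\le C .
\end{equation}

\smallskip\noindent Step 2. \emph{Pointwise bound.} Let $V_S=\sum_{i\in S}e_i^2$ and $N_S=\sum_{i\in S}N_i$. Let $M$ be the largest value of any $V_S$ on an interval $[0,T]$, attained by the block $S$ at the time $t$. We may assume $t>0$. By (\ref{N1}), $N_S\le C|e|^2+2g_S^\T\tilde\theta_S+C\exp(-t)$. Convolve with the nonincreasing kernel $k_S$. Lemma \ref{le2} and (\ref{L2}) give, for every $\delta>0$,
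\begin{equation}\label{up}
\sum_j\gamma_jI^{\beta_j}N_S(t)\le C+CM\int_0^\delta k_S+Ck_S(\delta).
\end{equation}
By (\ref{N2}), $I^{\beta_j}N_S(t)$ is at least $-C$ if $\beta_j>\alpha$, and at least $M-C$ if $\beta_j=\alpha$. If $\beta_j<\alpha$, then (\ref{march}), the maximality of $V_S(t)$ and (\ref{L2}) give
\[
I^{\beta_j}N_S(t)\ge\D^{\alpha-\beta_j}V_S(t)\ge C^{-1}\int_1^2\big(M-V_S(t-s)\big)\dd s\ge C^{-1}M-C .
\]
By (C2), the left side of (\ref{up}) is therefore at least $C^{-1}M-C$. For small $\delta$ this bounds $M$ independently of $T$.

\smallskip\noindent Step 3. \emph{Convergence.} Now $\phi_i$ and $g_S$ are bounded. Integration by parts over $[0,t-1]$ gives
\begin{equation}\label{parts}
|I^\beta g_S(t)|\le C\sup_{[0,t]}|g_S|+C\sup_{[0,t]}|Q_S|,\qquad0<\beta\le1 .
\end{equation}
So the estimates are bounded and the solution is global. The input is bounded, since $\D^{\alpha_i}r_i$ is bounded by (\ref{march}). As $\D^{\alpha_i}e_i$ is bounded, Lemma \ref{le1}(b) makes $e$ uniformly continuous. Together with (\ref{L2}), this gives $e\to0$.

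\smallskip
Steps 4--6 prove necessity. Take $q=1$ and $A=-cI$ with any $c>0$. Only one or two equations of the offending block are used, and they are numbered $1$ and $2$. In all others set $\varphi_i=0$, $r_i=0$ and $e_i(0)=0$, so that $e_i\equiv0$. Write $k=k_S$.

\smallskip\noindent Step 4. \emph{Escape when (C1) or (C2) fails.} Let $J$ be smooth on $[0,3)$ and zero near $0$, with $k*|J|\le B$. If $L>2\sqrt B$, then
\begin{equation}\label{inv}
z=L-k*(J/z)
\end{equation}
has a solution on $[0,3)$ with $|z-L|<L/2$, because $z\ge L/2$ on an interval $[0,t]$ implies $|z-L|\le2B/L<L/2$ there. This solution is smooth. Indeed, its small time translates solve (\ref{inv}) with $J$ translated, and so depend smoothly on the translation.

Suppose that $e_1,e_2$ are smooth on $[0,3)$ and zero near $0$, that $e_1$ is nondecreasing and tends to $\infty$, and that $k*|J|$ is bounded for
\[
J=\sum_{i=1}^2e_i\,(\D^{\alpha_i}e_i+ce_i).
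\]
Let $\tilde\theta$ solve (\ref{inv}). Choose a smooth reference with $r_1(t)=t$ on $[0,3]$. Then $x_1=t+e_1(t)$ is a diffeomorphism of $[0,3)$ onto $[0,\infty)$. Define smooth regressors, depending on $x_1$ only and zero for $x_1\le0$, by
\begin{equation}\label{reg}
\varphi_i(x_1(t))=\frac{\D^{\alpha_i}e_i(t)+ce_i(t)}{\tilde\theta(t)} .
\end{equation}
Then $g_S=J/\tilde\theta$, so $(e,\tilde\theta)$ solves (\ref{error}) and escapes at $t=3$. It remains to find $e_1,e_2$.

If (C1) fails, arrange $\alpha_1<\alpha_2$ and set $\beta^*=\alpha_2$. If (C1) holds and (C2) fails, set $\beta^*=\beta_1>\alpha_1$. Choose $\sigma>0$ with $\alpha_1+2\sigma<\beta^*$. Let $e_1$ be smooth and nondecreasing, zero on $[0,2]$, and equal to $(3-t)^{-\sigma}$ near $3$. Then
\[
0\le\D^{\alpha_1}e_1\le C\int_{-\infty}^t(t-s)^{-\alpha_1}(3-s)^{-1-\sigma}\dd s\le C(3-t)^{-\alpha_1-\sigma}.
\]
Thus $J_1=e_1(\D^{\alpha_1}e_1+ce_1)$ lies between $0$ and $C(3-t)^{-\alpha_1-2\sigma}$, and $I^\beta J_1$ is bounded for every $\beta\ge\beta^*$. When (C2) fails, the second equation is not needed and we are done.

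When (C1) fails, let $z$ solve (\ref{inv}) with $k_{\alpha_2}$ and $J_1$ in place of $k$ and $J$. Set $e_2=z-z(0)+z(0)\chi$, where $\chi$ is smooth, zero near $0$ and equal to $1$ on $[1,\infty)$. Since $e_2=z$ wherever $J_1\ne0$, the singular terms cancel, and $J=e_2\,(z(0)\D^{\alpha_2}\chi+ce_2)$ is bounded.

\smallskip\noindent Step 5. \emph{Loss of tracking when (C3) fails.} Drop the index $1$. Take $\varphi(x)=x$, $e(0)=0$ and $\tilde\theta(0)<0$. Let $r(t)=\sum_{j\ge2}\rho(t-2^j)$, where $\rho\ge0$ is smooth, supported in $[0,3]$ and equal to $1$ on $[1,2]$. Since $k(t)=O(t^{\beta_m-1})$ at infinity, $k*r$ is bounded.

Suppose that the solution is global and $e\to0$. Then $k*(er)\to0$, and $\tilde\theta=\tilde\theta(0)-k*(er)-k*e^2$ gives $\limsup\tilde\theta\le\tilde\theta(0)$. Hence $\D^\alpha e=-ce+(e+r)\tilde\theta$ is below a fixed negative number on $[2^j+1,2^j+2]$ for large $j$. But $e\to0$ implies $\int_t^{t+1}\D^\alpha e\to0$. This is clear for $\alpha=1$. For $\alpha<1$ the integral is the convolution of $e$ with the integrable kernel $\omega_\alpha(\cdot+1)-\omega_\alpha$, where $\omega_\alpha$ is extended by zero. We have a contradiction.

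\smallskip\noindent Step 6. \emph{Drift when (C3) holds and (C4) fails.} Take $\varphi(x)=x$, $r=0$ and $e(0)=1$, so that $\D^\alpha e=(\tilde\theta-c)e$. Suppose that the solution is global and $\tilde\theta$ is bounded. Lemma \ref{le1}(d) gives first $e\ge0$ and then $e\ge E_\alpha(-Lt^\alpha)$ for some $L>0$. The last function is asymptotic to $\omega_\alpha(t)/L$, which is not square integrable at infinity for $\alpha\le1/2$. So $\tilde\theta\le\tilde\theta(0)-\gamma_m\int_0^te^2\to-\infty$, a contradiction.
\end{proof}

\begin{corollary}\label{co1}
The law $\D^\beta\hat\theta=\gamma\sum_{i=1}^ne_i\phi_i$, $0<\beta\le1$, is admissible from rest if and only if $\alpha_1=\dots=\alpha_n=\beta=1$.
\end{corollary}

This is the case of one block and $m=1$. Next, as in \cite{Sheng}, write an actuator with a dead zone and a bounded disturbance as $u_i=b_iv_i+d_i(t,v_i)$, where $v_i$ is the commanded input.

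\begin{corollary}\label{co2}
Consider (\ref{plant}) under Assumptions 1 and 2, with any orders $\alpha_i\in(0,1]$. Let $b_i\neq0$ be known. Let $d_i$ be continuous, locally Lipschitz in $v_i$, and bounded by an unknown constant $D_i$. Put $r^*=r+(x(0)-r(0))\exp(-t)$ and $e=x-r^*$, and apply
\begin{align*}
b_iv_i&=\D^{\alpha_i}r_i^*+(Ae)_i-\psi_i(x)-\phi_i^\T\hat\vartheta_i,\qquad\phi_i=\big[\varphi_i^\T(x),\ \tanh(e_i\exp t)\big]^\T,\\
\hat\vartheta_i&=\hat\vartheta_i(0)+\gamma_1I^{\alpha_i}(e_i\phi_i)+\gamma_2I^1(e_i\phi_i),\qquad\gamma_1,\gamma_2>0 .
\end{align*}
Then, for all initial values, $x$, $v$ and the estimates are bounded on $[0,\infty)$, and $x(t)-r(t)\to0$.
\end{corollary}

\begin{proof}
The closed loop is (\ref{error}) with one equation per block, true parameters $[\theta^\T,D_i]^\T$, $e(0)=0$ and $w_i=d_i-D_i\tanh(e_i\exp t)$. Since $|z|-z\tanh z\le1$, we have $e_iw_i\le D_i\exp(-t)$. Steps 1--3 apply.
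\end{proof}

The modified reference is a form of trajectory initialization \cite{KKK}. A shrinking boundary layer is also used in \cite{LWZ}.

\subsection{Perpetual bursting at a constant set point}
Step 5 relies on a reference that never settles. One might still hope that a fractional law solves the regulation problem. Consider the scalar closed loop
\begin{equation}\label{scalar}
\D^\alpha e=-ce+\varphi(r+e)\tilde\theta,\qquad\D^\beta\tilde\theta=-\gamma e\,\varphi(r+e).
\end{equation}

\begin{theorem}\label{th2}
Let $c,\gamma>0$, and suppose that
\[
{\rm(i)}\ \ 0<\beta<\alpha=1\qquad\text{or}\qquad{\rm(ii)}\ \ \tfrac12\le\alpha=\beta<1 .
\]
There are a polynomial $\varphi$ with $\varphi(0)=0$ and a nonempty open interval $\Theta$ with the following property. Let $\tilde\theta(0)\in\Theta$. In case {\rm(i)} let $r\equiv0$ and $0<e(0)<1/2$. In case {\rm(ii)} let $e(0)=0$ and $r=\delta\rho$, where $\rho\ge0$ is any nonzero smooth function of compact support and $\delta>0$ is sufficiently small. Then the solution of (\ref{scalar}) is global and bounded, and
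\[
\liminf_{t\to\infty}e(t)=0,\qquad\limsup_{t\to\infty}e(t)\ge\tfrac34,\qquad\int_0^te^2=O(t^{1-\beta}).
\]
\end{theorem}

The proof follows one cycle. A weak instability grows into a full burst. The burst pushes the estimate deep into the stable region, and the error collapses. The fractional integral then forgets the burst, and the instability returns. The last phase needs the most care, since its estimates must hold however many cycles lie in the past.

\begin{proof}
Step 1. \emph{Construction.} In both cases we can fix exponents with
\begin{equation}\label{nu}
\frac{1-\alpha}{1+\alpha}<\nu_1<\nu_2<\frac{\beta}{\alpha+\beta}\le\frac12 .
\end{equation}
We choose a small $\eta\in(0,1/60)$ and then a much smaller $\epsilon>0$, and put
\[
\mu=\epsilon^{\nu_2},\qquad K=10/\eta,\qquad x_-=1-2\eta^2,\qquad x_+=1-\eta^2 .
\]
Constants $C$ now depend only on $\alpha,\beta$. The symbol $o(1)$ refers to $\epsilon\to0$ and is uniform in time and in the cycle. Choose $G$ on $[0,1]$ such that $G(x)/x$ extends continuously to $0$, and
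\begin{equation}\label{G}
\begin{gathered}
G(x)/x>2\mu\ \text{ on }[0,\tfrac12],\qquad G(x)/x<3\mu\ \text{ on }[0,\tfrac\eta2],\qquad-2<G<9,\\
G>3\ \text{ on }[\eta,x_+],\qquad G<4\ \text{ on }[0,x_-],\qquad G(x_+)>8,\qquad G(1)<-1 .
\end{gathered}
\end{equation}
Let $\varphi(x)=Kx/(K-G(x))$, so that $|\varphi(x)/x-1|\le\eta$ on $[0,1]$. The inequalities (\ref{G}) survive small uniform changes of the continuous function $(\varphi(x)-x)/x^2$. By Weierstrass' theorem we may therefore take $\varphi$ to be a polynomial.

Multiplying $t$, $\varphi$ and $\tilde\theta$ by suitable positive constants turns (\ref{scalar}), for the given $c$ and $\gamma$, into
\begin{equation}\label{norm}
R:=\epsilon\D^\alpha e=-Ke+(K+p)\varphi(r+e),\qquad p=a-I^\beta y,\qquad y=e\,\varphi(r+e).
\end{equation}
Here $K+p$ is the rescaled parameter error, and $\Theta$ corresponds to $0<a<1$. When $r=0$ and $0\le e\le1$,
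\begin{equation}\label{R}
R=\varphi(e)\,\big(p+G(e)\big).
\end{equation}

Let $r=0$ on $[t_0,\infty)$, with $t_0=0$ in case (i). In case (ii) the solution for $\delta=0$ is $e=0$, $p=a$. So for small $\delta$ we have $p>0$, $|e|+r<1/2$ and $|R|\le1$ on $[0,t_0]$. On this interval $R=\varpi e+(K+p)\varphi(r)$ with $\varpi$ continuous. Hence $e\ge0$ by Lemma \ref{le1}(d), and $e\not\equiv0$.

We claim that $0<e<1$ for $t\ge t_0$. In case (i), (\ref{R}) is a linear differential equation for $e$ with a continuous coefficient, so $e$ cannot vanish. In case (ii), a first zero in $[t_0,\infty)$ would give $R<0$ by (\ref{march}) and $R=0$ by (\ref{R}). A first time with $e=1$ would give $R\ge0$, whereas $p+G(1)<a-1<0$. So the solution is global, and
\begin{equation}\label{y}
p<1,\qquad e^2/2\le y\le1+\eta,\qquad y\le2e^2\ \text{ for }t\ge t_0 .
\end{equation}

Define $\tau$ by $2\tau^\beta=\Gamma(1+\beta)$. We have $R\le20$ always, and $R\ge-26$ when $p\ge-11$. For $s\le t$, Lemma \ref{le1}(b) gives
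\begin{align}
|p(t)-p(s)|&\le1&&\text{if }t-s\le\tau,\label{slow}\\
e(s)-e(t)&\le C(t-s)^\alpha/\epsilon&&\text{if }p\ge-11\text{ on }[s,t].\label{fall}
\end{align}
Since $k_\beta$ is convex and decreasing, we also have
\begin{equation}\label{forget}
p(t)-p(s)\ge(t-s)\int_0^s|k_\beta'(t-\sigma)|\,y(\sigma)\dd\sigma-I_s^\beta y(t).
\end{equation}

Call $t_1\ge t_0$ an \emph{ignition time} if $p(t_1)\ge0$ and $e(t_1)<1/2$. The time $t_0$ is one. Steps 2--5 show that every ignition time is followed by an interval of length at least $\tau$ on which $e>x_+$, and then by another ignition time.

\smallskip\noindent Step 2. \emph{Growth.} Consider an interval starting at $t_1$ on which $e\le1/2$ and $p\ge-\mu e$. There $R\ge\mu y$, by (\ref{G}) and (\ref{R}). The function $e-(\mu/\epsilon)I_{t_1}^\alpha y$, set equal to $e$ before $t_1$, is nonnegative up to $t_1$ and has a nonnegative Caputo derivative afterwards. By (\ref{march}), or by monotonicity if $\alpha=1$, it has no negative minimum. Thus
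\begin{equation}\label{grow}
I_{t_1}^\alpha y\le(\epsilon/\mu)\,e .
\end{equation}
It follows that
\begin{equation}\label{grow2}
I_{t_1}^\beta y\le C(\epsilon/\mu)^{\beta/\alpha}e\le\mu e/2 .
\end{equation}
In case (ii) the first inequality is (\ref{grow}). In case (i), split the integral at the lag $\epsilon/\mu$. For shorter lags use $y(s)\le e(s)\le e(t)$, and for longer lags use (\ref{grow}). The second inequality follows from (\ref{nu}).

By (\ref{forget}) and (\ref{grow2}), $p\ge-\mu e/2$. Hence $p\ge-\mu e$ persists for as long as $e\le1/2$. Suppose this were forever. Then
\[
p+G(e)\ge p+I_{t_1}^\beta y=a-\int_0^{t_1}k_\beta(t-\sigma)y(\sigma)\dd\sigma\longrightarrow a .
\]
So $R\ge ae/4$ after some time $s$. The argument for (\ref{grow}) gives $e\ge\frac{a}{4\epsilon}I_s^\alpha e$ on $[s,\infty)$. As $e$ is positive and bounded, the Laplace transform yields $1\ge\frac a{4\epsilon}\zeta^{-\alpha}$ for all $\zeta>0$, which is false. Therefore there is $t_2>t_1$ with $e(t_2)=1/2$ and $p(t_2)\ge-1$.

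\smallskip\noindent Step 3. \emph{Plateau.} Let $t_3\le\infty$ be the first time after $t_2$ at which $p=-7$. By (\ref{slow}), $t_3\ge t_2+6\tau$, and $p\ge-2$ on $[t_2,t_2+\tau]$. Define $b(t)=0$ for $t<t_2$ and
\[
b(t)=\eta+(x_+-\eta)\min\{(t-t_2)/\tau,1\},\qquad t\ge t_2 .
\]
By (\ref{fall}), $e\ge3/8$ and $b\le1/4$ on $[t_2,t_2+d]$, where $d=C^{-1}\epsilon^{1/\alpha}$. Suppose that $t=t_2+l\le t_3$ is the first time after $t_2$ with $e=b$. Apply (\ref{march}) to $e-b$, and use $\D^\alpha b(t)\le\eta\,\omega_\alpha(l)+C$. This gives
\[
R(t)\le\epsilon\,\omega_\alpha(l)\Big(\eta-\frac{\alpha d}{8l}\Big)+C\epsilon\le C\eta^{1+\alpha}+C\epsilon<\frac\eta2 ,
\]
since the bracket is positive only for $l>\alpha d/(8\eta)$. For $\alpha=1$ the same bound follows from the left derivatives. On the other hand $p+G(b)\ge1$ at this time, by (\ref{G}), so $R(t)\ge\eta/2$. This contradiction proves $e>x_+$ from $t_2+\tau$ to $t_3$. Moreover $t_3<\infty$, since otherwise $p\to-\infty$.

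\smallskip\noindent Step 4. \emph{Collapse.} We first note that
\begin{equation}\label{decay}
R\le-e/2\ \text{ on }[s,s+\tau]\quad\Longrightarrow\quad e\le C\epsilon\ \text{ on }[s+\tau/4,s+\tau].
\end{equation}
Indeed, let $b_1$ equal $1$ up to $s$, fall linearly to $0$ at $s+\tau/4$, and stay zero. At a positive maximum of $e-b_1$ over $(-\infty,s+\tau]$ we have $-e/2\ge R\ge\epsilon\D^\alpha b_1\ge-C\epsilon$. So this maximum is at most $2C\epsilon$.

Let $t_4$ be the first time after $t_3$ at which $e=1-\eta$. Between $t_3$ and $t_4$ we have $y\ge1-3\eta$. We also have $p>-11$ there. Otherwise, at the first time $t$ with $p=-11$, (\ref{slow}) would give $p+G(e)\le-1$ on $[t-\tau,t]$, and (\ref{decay}) would give $e(t)\le C\epsilon$. Consequently
\[
(1-3\eta)\,(t_4-t_3)^\beta/\Gamma(1+\beta)\le12 ,
\]
and $t_4<\infty$. Apply Lemma \ref{le1}(b) to $I^\beta y$ with $f_1=1+\eta$ and $f_2=1-3\eta$. We find $p(t_4)\le-7+48\eta/(1-3\eta)\le-6$. Hence $p\le-5$ on $[t_4,t_4+\tau]$.

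Let $s\in(t_3,t_4)$ be the last time before $t_4$ with $e=x_-$. By (\ref{fall}), $(t_4-s)^\alpha\ge C^{-1}\eta\epsilon$. Suppose that $e$ first returns to $x_-$ at a time $t\in(t_4,t_4+\tau]$. We have $e\le x_-$ on $[s,t]$ and $e<1$ before $s$. So (\ref{march}), or the left derivative, gives
\[
R(t)\ge-2\eta^2\epsilon\,\omega_\alpha(t-s)\ge-C\eta .
\]
But $p+G(x_-)\le-1$ gives $R(t)\le-1/4$, a contradiction. Thus $e<x_-$ and $R\le-e/2$ on $[t_4,t_4+\tau]$. With (\ref{decay}) and Step 3, we conclude that
\begin{equation}\label{after}
y\ge\tfrac12\ \text{ on }[t_4-\tau,t_4],\qquad e\le C\epsilon\ \text{ on }[t_4+\tau/4,t_4+\tau].
\end{equation}

\smallskip\noindent Step 5. \emph{Forgetting.} In this step time is measured from $t_4$, so the solution starts at $-t_4$. For $t\ge\tau/4$ define
\[
F(t)=\int_{-t_4}^0|k_\beta'(t-s)|\,y(s)\dd s,\qquad h=(\epsilon/F)^{\frac1{1+\alpha}},\qquad\lambda=Fh=\epsilon h^{-\alpha},\qquad X=\epsilon^{-\nu_1}\lambda .
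\]
Here $F$ is the rate at which the past is forgotten, and $h$ is the time scale on which $e$ responds when $p$ passes zero at that rate. By (\ref{y}) and (\ref{after}),
\begin{equation}\label{F}
C^{-1}t^{\beta-2}\le F(t)\le C .
\end{equation}
Since $t^{2-\beta}F(t)$ is increasing,
\begin{equation}\label{X}
X(s)\le(t/s)^\kappa X(t)\quad\text{for }\tau/4\le s\le t,\qquad\kappa=\frac{\alpha(2-\beta)}{1+\alpha}<1 .
\end{equation}
From (\ref{F}), (\ref{nu}) and $\alpha+\beta\ge1$ we get $X=o(1)$ and $h/t=o(1)$. In particular $X<\eta/2$. On $[\tau/4,\tau]$ we have $X\ge C^{-1}\epsilon^{1/(1+\alpha)}$, so $e<X$ there by (\ref{after}).

We claim that $e<X$ for as long as $p\le0$. Otherwise let $T>\tau$ be the first time after $\tau/4$ with $e=X$, so that $p(T)\le0$. While proving the claim, write $F,h,\lambda,X$ for the values at $T$. Put $Z(t)=e(t)/X$ and $v=(T-t)/h$. By (\ref{X}), $Z(t)\le(T/t)^\kappa$ on $[\tau/4,T]$.

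On $[T/2,T]$ we have $Z\le2$ and $y\le8X^2$. So (\ref{forget}) and (\ref{G}) give
\[
p(t)+G(e(t))\le-\lambda v+CX^2h^\beta v^\beta+6\mu X .
\]
Now $\mu X/\lambda=\epsilon^{\nu_2-\nu_1}=o(1)$, and
\[
X^2h^\beta/\lambda=\epsilon^{1-2\nu_1}h^{\beta-\alpha}\le C\epsilon^{\frac{1+\beta}{1+\alpha}-2\nu_1}=o(1),
\]
because $\frac{1+\beta}{1+\alpha}\ge\frac{2\beta}{\alpha+\beta}$ in both cases. Using $v^\beta\le1+v$ and (\ref{R}), we obtain
\begin{equation}\label{Z}
h^\alpha\D^\alpha Z\le-\tfrac14vZ+o(1)\qquad\text{on }[T/2,T].
\end{equation}

Compare $Z$ with
\[
B(t)=\tfrac14\exp(-v)+8\min\{1-t/T,\tfrac12\},\qquad t\le T .
\]
The operator $h^\alpha\D^\alpha$ leaves $\exp(-v)$ unchanged. The second term is bounded by $4$ and has Lipschitz constant $8/T$. Hence $h^\alpha\D^\alpha B\ge\frac14\exp(-v)-C(h/T)^\alpha$.

The difference $Z-B$ equals $3/4$ at $T$ and is nonpositive on $[T/4,T/2]$. So its maximum over $[T/4,T]$ is attained at some $t_*>T/2$, where $Z\ge3/4$. At that point $\D^\alpha(Z-B)\ge-\mathcal M$. Here $\mathcal M=0$ in case (i), and in case (ii)
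\[
\mathcal M=C\int_{-t_4}^{T/4}Z(s)(T-s)^{-1-\alpha}\dd s .
\]
For the latter we used (\ref{march}), the bound $t_*-s\ge(T-s)/3$, and the fact that $e=0$ before the initial time. Combining this with (\ref{Z}) at $t_*$ gives
\begin{equation}\label{contra}
\tfrac3{16}\le\tfrac14\exp(-v)+\tfrac3{16}v\le o(1)+h^\alpha\mathcal M .
\end{equation}
This is already a contradiction in case (i).

In case (ii), the interval $[\tau/4,T/4]$ contributes at most $CT^{-\alpha}$ to $\mathcal M$, because $\kappa<1$. For the rest, use $e<1$ on $[0,\tau/4]$, and the Cauchy--Schwarz inequality with $e^2\le2y$ on $[-t_4,0]$:
\[
\int_{-t_4}^{\tau/4}e(s)(T-s)^{-1-\alpha}\dd s\le CT^{-1-\alpha}+CF^{1/2}T^{(1-3\alpha)/2}\le CF^{\frac{2\alpha}{1+\alpha}} .
\]
The last inequality holds because $\alpha=\beta\ge1/2$ and (\ref{F}) give $T^{-1-\alpha}\le CT^{\beta-2}\le CF\le C$. Therefore
\[
h^\alpha\mathcal M\le C(h/T)^\alpha+Ch^\alpha F^{\frac{2\alpha}{1+\alpha}}/X=C(h/T)^\alpha+C\epsilon^{\nu_1-\frac{1-\alpha}{1+\alpha}}=o(1).
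\]
This contradicts (\ref{contra}), and the claim is proved.

If $p$ stayed negative forever, the claim would give $e=O(t^{-\kappa})$, since $F(t)=O(t^{\beta-2})$ for the fixed cycle. In both cases $2\kappa>\beta$. So $I^\beta y\to0$ and $p\to a>0$, a contradiction. Thus $p$ reaches zero, and at the first such time $e<X<1/2$. This is a new ignition time.

\smallskip\noindent Step 6. \emph{Conclusion.} By induction there are infinitely many disjoint intervals of length $\tau$ on which $e>x_+>3/4$. Lemma \ref{le1}(c), applied to both equations in (\ref{norm}), gives
\[
(K+p)^2\le(K+a)^2-\epsilon I^\beta\D^\alpha e^2 .
\]
In case (ii) the last term is $-\epsilon e^2\le0$. In case (i), apply (\ref{parts}) to the derivative of $e^2$ in place of $g_S$. It bounds that term by a time-independent multiple of $1+\sup_{[0,t]}|p|$. In either case $p$ is bounded. Then $k_\beta(t)\int_0^ty\le I^\beta y$ is bounded, so $\int_0^te^2=O(t^{1-\beta})$ and $\liminf e=0$.
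\end{proof}

\begin{remark}\label{re1}
Three points relate these results to earlier arguments.
\begin{itemize}
\item Step 1 in the proof of \cite[Theorem 1]{Sheng} asserts convergence for the loop (\ref{scalar}) with arbitrary $\alpha,\beta\in(0,1)$. With Caputo initial values, Corollary \ref{co1} shows that this fails for every such pair. The reason is that the frequency distributed Lyapunov function has no finite initial value. A state of finite energy has a free response that tends to zero, by the Cauchy--Schwarz inequality. It cannot represent the constant free response $\tilde\theta(0)\ne0$.
\item In Theorem \ref{th2} the error is uniformly continuous and $I^\beta e^2$ is bounded. So the Barbalat statement \cite[Lemma 5]{LWZ} fails even along trajectories of a noise-free regulator. Mean square convergence, as in \cite{ADbounded}, cannot in general be improved to convergence at a constant set point.
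\item Steps 1--3 of Theorem \ref{th1} use only the error model. They also cover commensurate model reference control with matched uncertainty, a known input matrix and a Hurwitz reference matrix $A_m$, when the reference signals are bounded. Indeed, if $P>0$ and $A_m^\T P+PA_m<0$, the variable $P^{1/2}e$ satisfies (\ref{error}).
\end{itemize}
\end{remark}

\section{Example Study}\label{sec4}
The examples below are consequences of the theorems. No numerical simulation is used.

\smallskip\noindent Example 1. The simulations in \cite{Sheng} use the plant orders $0.5$, $0.6$, $0.7$ and one shared estimate of order $0.9$. For a plant (\ref{plant}) with these orders, (C1) and (C3) fail. Giving each equation its own estimate of order $0.9$ does not help, because (C2) then fails in every block. For the first equation, take $\sigma=1/6$ in Step 4 of Theorem \ref{th1}. Then (\ref{reg}) is a smooth regressor with $|\varphi(x)|\le C(1+x^4)$ that causes finite escape. By Corollary \ref{co2}, three estimates with the order pairs $\{0.5,1\}$, $\{0.6,1\}$ and $\{0.7,1\}$ give global asymptotic tracking. Failure of admissibility concerns a class of plants, so it does not conflict with a successful simulation of one plant.

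\smallskip\noindent Example 2. Table \ref{tab1} compares four laws for scalar plants of order $\alpha=0.8$. Every entry holds for all positive gains. The laws of cases 1 and 2 both fail, and their sum works.

\begin{table}[ht]
\centering
\caption{Update laws for scalar plants of order $0.8$.}\label{tab1}
\begin{tabular}{cll}
\hline\hline
 & orders of the law & outcome\\
\hline
case 1 & $1$ & finite escape for some smooth plant and reference\\
case 2 & $0.8$ & perpetual bursting for some polynomial plant\\
case 3 & $0.8$ and $0.99$ & loss of tracking for a linear plant and some reference\\
case 4 & $0.8$ and $1$ & admissible\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec5}
The multi-term gradient laws that guarantee tracking for fully actuated Caputo plants have been classified. A term whose order is at most the plant order prevents escape, and a term of order one prevents forgetting. Equations of different orders need separate estimates. For plant orders up to $1/2$, the initial tracking error must also be removed. A purely fractional law can burst forever at a constant set point, which has been proved for $\beta<\alpha=1$ and for $1/2\le\alpha=\beta<1$. Whether this happens for the other pairs with $\beta\le\alpha$, $\beta<1$ is left open. The sufficiency results do not cover input saturation or the virtual controls of strict-feedback designs.

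\end{document}
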